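# Deep Equals Log-Log Deep for Convolutional Networks in Kernel Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

Depth does not change the function space of a fully-connected ReLU network in the kernel regime. For convolutional networks it does, and it has been unclear how much can be gained by going deeper. We answer this question for networks without intermediate pooling, on images of side $p$ whose pixels lie on a sphere. A single ReLU network with $\lceil\log_2\log_2p\rceil+1$ hidden layers is universal: with polynomial overhead, its kernel approximates everything that the random feature or tangent kernel of any such network does, whatever its depth, activations, filter sizes and skip connections. The reason is that the largest eigenvalue a convolutional kernel can give to an interaction between pixels is exponentially small in the size of the quadtree of these pixels. This estimate characterizes the functions that convolutional kernels learn in polynomially many gradient steps. The order $\log\log p$ is optimal, and for each fixed depth $L\ge2$ the best exponent in the overhead has exact order $(\log p/\log\log p)^{1/(L-1)}$.

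## 1 Introduction

How much depth is useful to a network trained by an efficient algorithm? The kernel regime (Daniely et al., 2016; Jacot et al., 2018) is one of the few settings where this can be asked precisely. Training then reduces to a kernel method, and the cost of learning a function is governed by its norm in a reproducing kernel Hilbert space (RKHS) determined by the architecture.

For fully-connected ReLU networks, Bietti and Bach (2021) and Chen and Xu (2021) showed that this space is essentially independent of depth. Bietti and Bach close their paper by asking how approximation depends on depth for convolutional kernels. Later work computed spectra for several convolutional architectures and found that depth does help. These results concern one family of architectures at a time, and do not bound what further layers, other activations or other filters could achieve.

Our goal is to find this limit, and the depth at which it is reached. On images of side $p$, we prove three things.

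1. **A common limit for all depths.** Every convolutional kernel gives the harmonics of frequency $k$ an eigenvalue at most $2^{-c\Gamma(k)}$. Here $\Gamma(k)$ is essentially the number of nodes in the quadtree of the pixels involved, and $c$ does not depend on the architecture.
2. **A nearly shallow network attains it.** The ReLU network whose receptive fields have sides $2,4,16,256,\dots,p$ has eigenvalues at least $2^{-C\Gamma(k)}$. It therefore competes with all convolutional kernels at once, at polynomial cost.
3. **Its depth has the optimal order.** No sequence of networks of depth $o(\log\log p)$ has this property, and we determine the exact order of the loss at each fixed depth.

The first statement is the main difficulty, because the bound must be uniform in the depth and in the degrees present in the activations. We expand the kernel over random walks indexed by trees. We then show that such a walk is unlikely to reach an isolated group of pixels without also visiting the pixels around it, however large the tree is.

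**Related work.** Holzmüller and Schölpple (2025) extend the fully-connected equivalence to other activations. Simon et al. (2022) realize deep fully-connected kernels exactly with one hidden layer. Kernels of wide convolutional networks were derived by Novak et al. (2019) and Arora et al. (2019), and one-layer models were analyzed by Favero et al. (2021) and Misiakiewicz and Mei (2022). Bietti (2022) describes the RKHS of multi-layer models, and observes that two or three layers compete with much deeper kernels on CIFAR-10. Geifman et al. (2022) bound the eigenvalues of stride-one ReLU networks on products of spheres. Cagnetta et al. (2023) obtain high-frequency asymptotics for non-overlapping patches.

The closest work is that of Xiao (2022). For architectures of fixed depth and polynomials of fixed degree, he expresses the order of an eigenvalue through a minimal tree in the graph of the network, and deduces polynomial gains from depth. In our bounds the depth and the degree are unrestricted, and $\Gamma$ depends on the target alone. Outside the kernel regime, recent depth separations include Safran (2026) and Ren et al. (2026).

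The branching interpretation of compositional kernels that we use appears in Daniely et al. (2017) and Liang and Tran-Bach (2022). Our bounds at small depth use a trade-off between the height and the weight of spanning trees, of the kind studied by Dinitz et al. (2010).

## 2 Review of Convolutional Kernels

We fix a number of channels $d\ge3$ and a spatial dimension $D\ge1$. The positive constants $c,C$ depend only on $d$ and $D$, and may change between occurrences. Logarithms are in base two.

### 2.1 Kernels for wide convolutional networks

Let $p=2^J\ge4$ and $\Omega=(\mathbb Z/p\mathbb Z)^D$. An image is $x=(x_i)_{i\in\Omega}$ with $x_i\in\mathbb S^{d-1}$. For two images $x,x'$, put $t_i=x_i^\top x_i'$. Positions are taken in the torus $(\mathbb R/p\mathbb Z)^D$, with the sup-norm distance $|a-b|$.

**Architectures.** An architecture is a finite acyclic graph of layers whose only source is the input. The units of layer $v$ lie on a translate $G_v$ of $s_v\mathbb Z^D$, where $s_v$ is a power of two. The input grid is $\Omega$. A connection $e$ from $u$ to $v$ is a filter of side $q_e$, through which the unit at $a\in G_v$ reads the units at $a+F_e\subset G_u$, where

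$$F_e=s_u\Big\{-\tfrac{q_e-1}2,\ -\tfrac{q_e-1}2+1,\ \dots,\ \tfrac{q_e-1}2\Big\}^D.$$

Thus units sit at the centers of their filters, which in a sequential network is only a labeling convention. The *extent* of the filter is $W_e=q_es_u$, and we require

$$s_u\le s_v\le W_e\le p. \tag{1}$$

The middle inequality says that the stride does not exceed the filter size. Some such condition is needed, since discarding pixels would make distant pixels adjacent. Overlapping patches, parallel branches, skip connections and dense layers ($s_v=W_e=p$) are all allowed. The *depth* is the largest number of hidden layers along a path.

**Random feature and tangent kernels.** Each hidden layer has its own activation. Its dual function $\kappa_v$ is a power series with nonnegative coefficients and $\kappa_v(1)=1$ (Daniely et al., 2016). For the ReLU it is

$$\kappa_1(z)=\tfrac1\pi\big(z(\pi-\arccos z)+\sqrt{1-z^2}\big).$$

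Biases and filters have variances $\beta_v,\alpha_e\ge0$, with $\beta_v+\sum_{e:u\to v}\alpha_e=1$. Start from $K_{\rm in}(i)=t_i$ and $\Theta_{\rm in}=0$. The infinite-width recursions (see, e.g., Xiao, 2022) are

$$\Sigma_v(a)=\beta_v+\sum_{e:u\to v}\alpha_e\operatorname*{avg}_{\delta\in F_e}K_u(a+\delta),\qquad K_v(a)=\kappa_v(\Sigma_v(a)),$$

$$\Theta_v(a)=\kappa_v'(\Sigma_v(a))\Big(\Sigma_v(a)+\sum_{e:u\to v}\alpha_e\operatorname*{avg}_{\delta\in F_e}\Theta_u(a+\delta)\Big).$$

A dense linear readout with variances $\gamma_0,\gamma_v\ge0$ gives

$$K_{\rm RF}=\gamma_0+\sum_v\gamma_v\operatorname*{avg}_{a\in G_v}K_v(a),\qquad K_{\rm NTK}=K_{\rm RF}+\sum_v\gamma_v\operatorname*{avg}_{a\in G_v}\Theta_v(a).$$

For the second kernel we assume $\kappa_v'(1)<\infty$. A *convolutional kernel* is either of these two kernels, rescaled so that $K(x,x)=1$.

**Pyramids.** Given integers $0\le j_1<\dots<j_L=J$, the *ReLU pyramid* has one unit in layer $\ell$ for each dyadic cube $Q$ of side $2^{j_\ell}$. Layer $0$ consists of the pixels, and

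$$K_\ell(Q)=\kappa_1\Big(\tfrac12+\tfrac12\operatorname*{avg}_{Q'\subset Q}K_{\ell-1}(Q')\Big).$$

Its kernel is $K_L(\Omega)$. We write $K_\star$ for the pyramid with $j_\ell=\min(2^{\ell-1},J)$. Each of its layers squares the side of the receptive field until the image is covered, so its depth is $\lceil\log J\rceil+1$.

### 2.2 Harmonic analysis on products of spheres

Under the uniform distribution on images, any power series in $t$ is diagonalized by products of spherical harmonics. A *frequency* $k\in\mathbb N^\Omega$ specifies the degree $k_i$ at each pixel. Let $\mu_k(K)$ be the corresponding eigenvalue of $K$, and $f_k$ the corresponding component of a function $f$. The RKHS norm is

$$\|f\|_K^2=\sum_k\|f_k\|_{L^2}^2/\mu_k(K).$$

The monomial $\prod_it_i^{z_i}$ has eigenvalues $\prod_i\lambda(z_i,k_i)$. Here $\lambda(z,m)=0$ unless $z-m$ is even and nonnegative, in which case

$$\lambda(z,m)=2^{-z}\binom zu\frac{u!}{(d/2)_u},\qquad u=\frac{z+m}2, \tag{2}$$

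where $(\cdot)_u$ is the rising factorial. This is the formula of Geifman et al. (2022), normalized for the uniform probability measure.

There are at least $2m+1$ harmonics of degree $m$ on $\mathbb S^{d-1}$. A kernel of trace one therefore satisfies

$$\mu_k\le\prod_i(2k_i+1)^{-1}. \tag{3}$$

Since also $\lambda(z,0)\le1/d$ for $z\ge1$, we have

$$\lambda(0,m)=\mathbf 1\{m=0\},\qquad\lambda(z,m)\le1/3\quad\text{for }z\ge1. \tag{4}$$

## 3 Main Result and Applications to Depth

### 3.1 Statement of the main theorem

For $S\subset\Omega$, let $N_j(S)$ be the number of dyadic cubes of side $2^j$ that meet $S$. For a frequency $k$ with support $S$, define

$$\Gamma(S)=\sum_{j=0}^JN_j(S),\qquad\Gamma(k)=\Gamma(S)+\sum_{i\in S}\log k_i.$$

When $D=2$, $\Gamma(S)$ is the number of nodes in the quadtree of $S$.

**Theorem 1 (Optimal eigenvalues of convolutional kernels).** *For every $p$, every convolutional kernel $K$ of any depth, and every $k\ne0$,*

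$$\mu_k(K)\le2^{-c\Gamma(k)}\qquad\text{and}\qquad\mu_k(K_\star)\ge2^{-C\Gamma(k)}.$$

*In particular, $\mu_k(K_\star)\ge\mu_k(K)^{C/c}$.*

The proof is in Appendix B. The lower bound also holds for the tangent kernel of the same pyramid. Indeed, before normalization this kernel dominates $K_\star$ coefficientwise and has trace at most $3$.

### 3.2 Consequences for approximation and learning

Let $\Pi_G$ be the projection onto the frequencies with $\Gamma(k)\le G$. Since $\mu_0(K_\star)\ge\kappa_1(1/2)>1/2$, Theorem 1 and the formula for the RKHS norm give the following.

**Corollary 2 (What convolutional kernels approximate).** *For every convolutional kernel $K$, every $G\ge0$ and every $f\in L^2$,*

$$\|f-\Pi_Gf\|_{L^2}^2\le2^{-cG}\|f\|_K^2,\qquad\|\Pi_Gf\|_{K_\star}^2\le2^{CG+1}\|f\|_{L^2}^2.$$

Consequently, for a sequence of targets $f_p$ bounded in $L^2$, the following are equivalent:

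- For each $\varepsilon>0$, some convolutional kernel approximates $f_p$ within $\varepsilon$ with norm $p^{O(1)}$.
- For each $\varepsilon>0$, the kernel $K_\star$ does so.
- For each $\varepsilon>0$, we have $\|f_p-\Pi_Gf_p\|_{L^2}\le\varepsilon$ for some $G=O(\log p)$.

For example, a product of one coordinate from each of $n$ pixels, equally spaced at distance $g$ along a row, has $\Gamma\asymp\log p+n\log(2g)$. It is within reach exactly when $n\log(2g)=O(\log p)$. No amount of depth extends this range.

The next result shows that training $K_\star$ competes with the best convolutional architecture chosen in hindsight. Let $(x,y)$ have any distribution such that $|y|\le1$ and $x$ has density at most $R$ with respect to the uniform distribution. Put $\mathcal R(f)=\mathbb E(f(x)-y)^2$.

**Corollary 3 (One network competes with all).** *Let $B\ge1$ and $0<\varepsilon\le1$. Let $\bar f_n$ be the averaged iterate of one-pass stochastic gradient descent with kernel $K_\star$ and step size $n^{-1/2}$. If $n\ge(2BR/\varepsilon)^C$, then*

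$$\mathbb E\,\mathcal R(\bar f_n)\le\inf_K\ \inf_{\|f\|_K\le B}\mathcal R(f)+\varepsilon,$$

*where $K$ ranges over all convolutional kernels of all depths.*

The sample size has no separate dependence on $p$. With $B=\sqrt N$, the competitors include ridge regression with regularization at least $1/N$. They also include the output of $N$ stochastic gradient steps of size at most one, started at zero (Appendix C.1). So whatever any convolutional kernel learns in $N$ steps, $K_\star$ learns in polynomially many steps.

### 3.3 The price of smaller depth

Define $\rho(L,p)$ as the infimum of the exponents $\rho\ge1$ for which some convolutional kernel $K$ of depth at most $L$ satisfies

$$\mu_k(K)\ge\mu_k(K')^{\rho}\quad\text{for all }k\ne0\text{ and all convolutional kernels }K'.$$

Informally, a task of cost $N$ at unlimited depth costs up to $N^{\rho(L,p)}$ at depth $L$.

**Theorem 4 (Depth trade-off).** *For all $L\ge2$ and all $p$,*

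$$c\,(\log p)^{1/(8L)}\le\rho(L,p)\le C\,(\log p)^{1/(L-1)}. \tag{5}$$

*Hence $\rho(L,p)$ stays bounded as $p\to\infty$ if and only if $L$ is at least of order $\log\log p$. Moreover, for each $L\ge2$ and all sufficiently large $p$,*

$$\frac cL\Big(\frac{\log p}{\log\log p}\Big)^{1/(L-1)}\le\rho(L,p)\le C\Big(\frac{\log p}{\log\log p}\Big)^{1/(L-1)}. \tag{6}$$

The proof is in Appendix C. The upper bounds are attained by ReLU pyramids. Each lower bound comes from one explicit frequency with $\Gamma(k)=O(L\log p)$ that is hard for all kernels of depth $L$. Tailoring the architecture to the target therefore does not help.

### 3.4 Extensions to kernels with pooling

Write $K\preceq K'$ if $K'-K$ is a positive semidefinite kernel. Every RKHS ball of $K$ then lies in the corresponding ball of $K'$. For any feature maps $\Phi_a$, convexity of the squared norm gives

$$\big\langle\operatorname{avg}_a\Phi_a(x),\operatorname{avg}_a\Phi_a(x')\big\rangle\preceq\operatorname{avg}_a\big\langle\Phi_a(x),\Phi_a(x')\big\rangle.$$

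The kernel of a network ending in average pooling is thus dominated by that of the same network with a dense readout. Corollaries 2 and 3 apply to it, with the same normalizing constant.

Pooling may also occur between layers when each layer applies a dot-product kernel to the pooled features, as in the construction of Bietti (2022). Assume the pooling windows are boxes satisfying (1). By the Schur product theorem, each $\kappa_v$ preserves the order $\preceq$ on positive semidefinite kernels. The pooled kernel is therefore dominated by the convolutional kernel in which every pooling layer is replaced by a layer with $\kappa_v(z)=z$. Both corollaries apply again.

## 4 Discussion

For convolutional kernels, depth is useful up to order $\log\log p$, and beyond that it brings at most polynomial gains. A few layers with rapidly growing receptive fields already price each interaction by the size of its quadtree, and no deeper network does essentially better.

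The scope of this conclusion is limited in three ways. First, it concerns RKHS norms and training times, so it does not constrain interpolation with a superpolynomially ill-conditioned Gram matrix. Second, it requires a polynomially bounded input density, which excludes strongly correlated pixels. Third, intermediate pooling in an actual network makes the variances of later units depend on the input, and Section 3.4 does not cover this effect. We do not know whether depth saturates in these settings. We have also made no attempt to optimize the ratio $C/c$.

## A Background on Tree Expansions

A *labeled tree* is a finite rooted tree in which each edge $e$ has a spacing $s_e$, which is a power of two, and an extent $W_e=q_es_e\le p$, with $q_e$ a positive integer. We require that

$$s_e=1\ \text{ if $e$ ends at a leaf},\qquad s_{e'}\le s_e\le W_{e'}\ \text{ if $e'$ is directly below $e$}. \tag{7}$$

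Give the root a fixed position. Give each edge an independent *step*, uniform on $s_e\{-\frac{q_e-1}2,\dots,\frac{q_e-1}2\}^D$. Summing the steps from the root gives each node $y$ a random position $Y_y$. In all the trees below, the leaves land on pixels, and we set

$$K_\tau=\mathbb E\prod_{y\text{ leaf of }\tau}t_{Y_y}.$$

The tree is *admissible* if the root has exactly one edge, of extent $p$.

**Lemma 5 (Tree expansion).** *A convolutional kernel of depth at most $L$ is a countable convex combination of the constant $1$ and of kernels $K_\tau$, with $\tau$ admissible and of height at most $L+1$.*

*Proof.* For a hidden layer $v$, consider the labeled trees rooted at a variable position $a\in G_v$, of height at most the depth of $v$, whose top edges satisfy $s_e\le s_v\le W_e$. Let $\mathcal C_v$ be the cone of summable nonnegative combinations of their kernels and of $1$, with coefficients independent of $a$.

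Gluing two trees at their roots multiplies their kernels, so $\mathcal C_v$ is closed under products. Averaging a tree kernel in $\mathcal C_u$ over a filter $u\to v$ adds a top edge, and gives an element of $\mathcal C_v$ by (1). Averaging the input over a filter gives a tree with one edge.

By induction, $\Sigma_v$, $K_v$ and $\Theta_v$ belong to $\mathcal C_v$. The readout adds a top edge of extent $p$. The sum of the coefficients is the value of the kernel at $t\equiv1$, which is one. ∎

Let $Z_i$ be the number of leaves at pixel $i$, and let $T=\{i:Z_i\ge1\}$. If $k$ has support $S$, then (4) gives

$$\mu_k(K_\tau)=\mathbb E\prod_i\lambda(Z_i,k_i)\le\mathbb E\big[3^{-|T|}\,\mathbf 1\{S\subset T\}\big]. \tag{8}$$

The *spread* of a path is the standard deviation of one coordinate of the sum of its steps, computed in $\mathbb R$. A single step has spread $s_e\sqrt{(q_e^2-1)/12}$, and its size is always at most twice its spread.

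By (7), every path from the root of an admissible tree to a leaf contains an edge with $W_e=p$ and $q_e\ge2$. Its spread is therefore at least $p/4$.

## B Proof of Theorem 1

For the upper bound, we surround the clusters of $S$ by disjoint rings. Each ring that contains a leaf costs a factor $3$ in (8). We show that leaving a ring empty, while placing a leaf in its hole, costs the same factor. The lower bound is a direct computation.

**Comparing concentric balls.** The first lemma concerns a single path.

**Lemma 6.** *Consider a path of spread $w$ in a labeled tree, from a node at a given position $a$ to a leaf at position $X$. Let $o$ be a point of the torus and $1\le r<p/200$. If $|a-o|+w>100r$, then*

$$\mathbb P(|X-o|\le r)\le\tfrac12\,\mathbb P(|X-o|\le100r).$$

*Proof.* The coordinates of $X$ are independent, so it suffices to treat a coordinate that attains $|a-o|$. Summing over the lifts of $o$ to $\mathbb R$ then reduces the claim to the real line.

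*Case 1: some edge has extent at least $8r$.* Take the lowest such edge, with parameters $s,q$. By (7), $s<8r$. Put $h=\lfloor2r/s\rfloor+1$, so that $2r<hs<10r$.

We have $h\le q/2$. Indeed, if $s>2r$ then $h=1$ and $q\ge2$, and otherwise $hs\le4r\le qs/2$. Every value of this step can therefore be shifted by at least one of $\pm hs$ and remain a possible value. For $I=[o-r,o+r]$, this gives

$$\mathbb P(X\in I)\le\mathbb P(X\in I+hs)+\mathbb P(X\in I-hs).$$

The three intervals are disjoint and lie within $11r$ of $o$, which proves the claim.

*Case 2: all extents are below $8r$, and $|a-o|\ge9r$.* For each distinct spacing $s$ on the path, add to $X$ an independent uniform variable on $[-s/2,s/2]$. Call the result $X'$. The spacings are powers of two below $8r$, so $|X'-X|\le8r$.

The sum of the steps of spacing $s$ has a symmetric log-concave mass function on a translate of $s\mathbb Z$. After adding its uniform variable, it has a symmetric unimodal density. Such densities are closed under convolution (Wintner's theorem; see Dharmadhikari and Joag-Dev, 1988). So $X'$ is symmetric and unimodal about $a$.

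It follows that moving the interval $[o-9r,o+9r]$ by $18r$ toward $a$ does not decrease its probability under $X'$. Hence

$$2\,\mathbb P(|X-o|\le r)\le2\,\mathbb P(|X'-o|\le9r)\le\mathbb P(|X'-o|\le27r)\le\mathbb P(|X-o|\le35r).$$

*Case 3: all extents are below $8r$, and $|a-o|<9r$.* Now $w>91r$, and all steps have size at most $4r$. By the Berry–Esseen theorem with constant one, the probability of any interval is within $8r/w$ of its probability under $\mathcal N(a,w^2)$. Thus $\mathbb P(|X-o|\le r)\le9r/w$. The standard Gaussian density exceeds $0.24$ on $[-1,1]$, so

$$\mathbb P(|X-o|\le100r)\ge\mathbb P(|X-a|\le91r)\ge(0.48\cdot91-8)\,r/w\ge18r/w.\qquad∎$$

**Moats.** Let $A$ be a large power of two, depending only on $D$. A *moat* $M$ has a center $o_M$ and a radius $r_M$ with $A\le r_M\le p/(8A)$. Its inner ball $I_M$ and outer ball $O_M$ are the closed balls around $o_M$ of radii $r_M/A$ and $Ar_M$. Its *ring* is $O_M\setminus I_M$.

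We say that $M'$ is *inside* $M$ if $O_{M'}\subset I_M$ and $r_{M'}\le r_M/A^2$. A *system* is a finite family of moats in which any two either have disjoint outer balls or lie one inside the other. The rings of a system are disjoint.

**Lemma 7 (Many moats).** *Every nonempty $S\subset\Omega$ has a system $\mathcal M$ with centers in $S$ such that $\Gamma(S)\le C(|\mathcal M|+|S|)$.*

*Proof.* Put $R_j=(16A^2)^j$, and let $j^*$ be the largest index with $R_{j^*}\le p$. Let $P_j$ be the largest size of a subset of $S$ whose pairwise distances exceed $R_j$.

For $0\le j<j^*$, choose a subset attaining $P_{j+1}$. Call a point $o$ of this subset *bad* if some $o'\in S$ satisfies $R_j<|o-o'|\le R_{j+1}/3$. Adding one such $o'$ for each bad point gives a set whose pairwise distances exceed $R_j$. There are therefore at most $P_j-P_{j+1}$ bad points.

Around each remaining point $o$, place a moat of radius $2AR_j$. Its inner and outer radii are $2R_j$ and $R_{j+1}/8$. Moats with the same index have disjoint outer balls. A moat with a smaller index has outer radius at most $R_j/8$, and its center is either within $R_j$ of $o$ or farther than $R_{j+1}/3$. We thus obtain a system. Summing over $j$ gives

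$$|\mathcal M|\ge\sum_{j=1}^{j^*}P_j-|S|.$$

Finally, $S$ is covered by $P_j$ balls of radius $R_j$, so $N_i(S)\le3^DP_j$ whenever $2^i\ge R_j$. Hence $\Gamma(S)\le3^D\log(16A^2)\sum_{j=0}^{j^*}P_j$, and $P_0\le|S|$. ∎

**Empty rings are unlikely.** The following is the key estimate.

**Lemma 8.** *If $A$ is large enough, then for every admissible tree and every system $\mathcal M$,*

$$\mathbb P\big(T\text{ meets every inner ball and no ring of }\mathcal M\big)\le3^{-|\mathcal M|}.$$

*Proof.* For a node $y$, let $w_y$ be the smallest spread of a path from $y$ down to a leaf. At each internal node choose a *preferred* child on such a path. Following preferred children from $y$ then gives a path of spread $w_y$, along which $w$ is nonincreasing. Say that $y$ *sits at* $M$ if

$$|Y_y-o_M|+w_y\le r_M.$$

The root sits at no moat, because its spread is at least $p/4$. A leaf in $I_M$ sits at $M$.

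Reveal the steps one path at a time. Each path $y_0,y_1,\dots,y_n$ starts at a node whose position is known, takes an unrevealed edge, and then follows preferred children to a leaf. Let $X=Y_{y_n}$.

Call a moat *fresh* if no node revealed before this path sits at it. Let $H$ be the number of fresh moats at which one of $y_1,\dots,y_n$ sits. Let $F$ be the union of all rings. We claim that, conditionally on the earlier paths,

$$\mathbb E\big[3^H\,\mathbf 1\{X\notin F\}\big]\le1. \tag{9}$$

Given (9), the product of these variables over all paths has expectation at most one. On the event in the statement, the product equals $3^{|\mathcal M|}$, which proves the lemma.

To prove (9), condition on the earlier paths throughout, and put

$$\theta=\mathbb P(X\in F),\qquad\eta=2^{-\lfloor\log_{100}A\rfloor},\qquad\delta=D/(A-1)^2.$$

Take $A$ large enough that $\eta\le1/30$ and $\delta\le1/200$.

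*Step 1: inner balls containing the leaf.* The path has spread at least $w_{y_0}$, and $y_0$ sits at no fresh moat. Applying Lemma 6 at the radii $100^ir_M/A$ with $100^{i+1}\le A$ gives

$$\mathbb P(X\in I_M)\le\eta\,\mathbb P(X\in O_M)\quad\text{for every fresh }M.$$

A fresh moat has *generation* $g$ if it is inside exactly $g-1$ other fresh moats. Outer balls in the same generation are disjoint. Let $\mathcal O_g$ and $\mathcal I_g$ be the unions of the outer and inner balls of generation $g$. Then

$$\mathbb P(X\in\mathcal I_g)\le\eta\,\mathbb P(X\in\mathcal O_g),\qquad\mathcal O_{g+1}\subset\mathcal I_g,\qquad\mathcal O_1\setminus\mathcal I_1\subset F.$$

Hence $\mathbb P(X\in\mathcal O_g)\le2\theta\eta^{g-1}$. If $U$ counts the fresh moats with $X\in I_M$, we obtain, for $g\ge1$,

$$\mathbb P(U\ge g)\le2\theta\eta^g,\qquad\sum_{M\text{ fresh}}\mathbb P(X\in O_M)\le4\theta. \tag{10}$$

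*Step 2: the first exit.* Say that the path *exits* a fresh moat $M$ at the first time it lies outside $O_M$ after having sat at $M$. Let $V$ count the moats exited.

Suppose $y_i$ sits at $M$, with $i\ge1$. The rest of the path has spread $w_{y_i}$. By Kolmogorov's maximal inequality in each coordinate, it leaves $O_M$ with conditional probability at most

$$\delta\,w_{y_i}^2/r_M^2\le\delta. \tag{11}$$

Apply this at the first time the path sits at $M$. The probability that the path ever sits at $M$ is then at most $2\,\mathbb P(X\in O_M)$. The probability that it exits $M$ is at most $2\delta\,\mathbb P(X\in O_M)$. By (10), $\mathbb P(V\ge1)\le8\delta\theta$.

*Step 3: further exits.* Call a fresh moat *pending* if the path has sat at it and has not yet exited it. The moats pending at time $i-1$ all contain $Y_{y_{i-1}}$ in their outer balls, so they are nested. Suppose there is at least one, and let $M_0$ be the smallest.

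We have $w_{y_i}\le w_{y_{i-1}}\le r_{M_0}$, so the next step has size at most $2r_{M_0}$. Every other pending moat $M$ has $Y_{y_{i-1}}\in I_M$, and therefore

$$|Y_{y_i}-o_M|+w_{y_i}\le r_M/A+3r_M/A^2\le r_M.$$

Thus only $M_0$ can be exited at time $i$. If it is, then $y_i$ sits at every moat that is pending at time $i$.

Condition on the path up to such an exit time $i$. The moats at which $y_i$ sits are nested, with radii at least $w_{y_i}$ that grow by factors of at least $A^2$. By (11), the probability of later exiting one of them is at most $2\delta$.

To exit any other moat, the path must first sit at it at a later time. Steps 1 and 2 apply to the remaining path and to the moats at which $y_i$ does not sit. They bound the probability of such an exit by $8\delta$. By induction on the number of exits,

$$\mathbb P(V\ge g)\le\theta(10\delta)^g\quad\text{for }g\ge1. \tag{12}$$

*Step 4: conclusion.* Suppose $X\notin F$. A moat counted by $H$ is either exited or contains $X$ in its outer ball, and hence in its inner ball. So $H\le U+V$. Using $3^{U+V}\le(9^U+9^V)/2$ together with (10) and (12),

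$$\mathbb E\big[3^H\mathbf 1\{X\notin F\}\big]\le1-\theta+\mathbb E\big[3^{U+V}-1\big]\le1-\theta+\theta\sum_{g\ge1}(9\eta)^g+\frac\theta2\sum_{g\ge1}(90\delta)^g\le1.$$

This proves (9). ∎

**The upper bound.** Let $k\ne0$ have support $S$, and take $\mathcal M$ from Lemma 7. Split the expectation in (8) according to the subsystem $\mathcal M'$ of moats whose rings miss $T$.

The rings are disjoint, so $|T|\ge|\mathcal M\setminus\mathcal M'|$. If $S\subset T$, then $T$ meets every inner ball. Lemma 8 applied to $\mathcal M'$ gives

$$\mu_k(K_\tau)\le\sum_{\mathcal M'\subset\mathcal M}3^{-|\mathcal M\setminus\mathcal M'|}\,3^{-|\mathcal M'|}=(2/3)^{|\mathcal M|}.$$

By Lemma 5, the same bound holds for $K$. By (3), we also have $|S|+\sum_{i\in S}\log k_i\le\log(1/\mu_k(K))$. Lemma 7 now yields $\Gamma(k)\le C\log(1/\mu_k(K))$, as claimed.

**The lower bound.** For a pyramid, put $\Delta_\ell=j_\ell-j_{\ell-1}$ for $\ell\ge2$. The following lemma applies to $K_\star$ with $\rho=2^D$, and so completes the proof of Theorem 1.

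**Lemma 9 (Eigenvalues of pyramids).** *Suppose that $2^{Dj_1}\le\rho$, that $\Delta_2\le D\rho(j_1+1)$, and that $\Delta_{\ell+1}\le\rho\Delta_\ell$ for $\ell\ge2$. Then the ReLU pyramid satisfies $\mu_k\ge2^{-C\rho\Gamma(k)}$ for all $k\ne0$.*

*Proof.* Since $\kappa_1(0)=1/\pi$ and $\kappa_1''(z)=1/(\pi\sqrt{1-z^2})$, the coefficient of $z^{2m}$ in $\kappa_1$ is at least $c(m+1)^{-5/2}$. Keeping only this term, the expansion $\kappa_1(\frac{1+z}2)=\sum_ma_mz^m$ satisfies

$$a_m\ge c(m+1)^{-5/2}\binom{2m}m4^{-m}\ge c(m+1)^{-3}.$$

Discarding monomials can only decrease eigenvalues, and eigenvalues multiply over disjoint sets of pixels.

Let $Q$ be a cube of layer $\ell\ge2$ in which $m\ge1$ subcubes meet the support $S$ of $k$. Then $K_\ell(Q)$ dominates coefficientwise $a_m2^{-D\Delta_\ell m}$ times the product of the kernels of these subcubes. Iterating,

$$\log\frac1{\mu_k}\le C\sum_{\ell\ge2}\Delta_\ell N_{j_{\ell-1}}(S)+\sum_Q\log\frac1{\mu_{k|Q}(K_1(Q))}, \tag{13}$$

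where $Q$ runs over the first-layer cubes that meet $S$. Since $N_j$ is nonincreasing in $j$,

$$\Delta_2N_{j_1}\le D\rho\sum_{j\le j_1}N_j,\qquad\Delta_{\ell+1}N_{j_\ell}\le\rho\sum_{j_{\ell-1}<j\le j_\ell}N_j.$$

The first sum in (13) is therefore at most $D\rho\,\Gamma(S)$.

Now fix a first-layer cube $Q$ that meets $S$. It has $n\le\rho$ pixels. Put $z=\max_{i\in Q}k_i^2$. For $i\in Q$, choose $z_i\in\{z,z+1\}$ with the parity of $k_i$, and let $m=\sum_iz_i\le2nz$.

The coefficient of $\prod_it_i^{z_i}$ in $K_1(Q)$ is $a_m$ times a probability of the uniform multinomial distribution. The $z_i$ differ by at most one, so this is its largest probability. It is thus at least $\binom{m+n}n^{-1}\ge(3ez)^{-n}$.

Since $k_i^2\le z_i$, formula (2) and Stirling's formula give $\lambda(z_i,k_i)\ge cz^{-(d-1)/2}$. So $Q$ contributes at most $Cn\log(2z)$ to (13). The sum over $Q$ is at most $C\rho\sum_{i\in S}\log(2k_i)\le C\rho\,\Gamma(k)$. ∎

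## C Other Proofs

### C.1 Proof of Corollary 3

We use the classical analysis of online gradient descent. Consider the update $f^+=f-\gamma(f(x)-y)K(x,\cdot)$, where $K(x,x)=1$. Expanding the square shows that, for every $g$ in the RKHS,

$$\|f^+-g\|_K^2\le\|f-g\|_K^2-\gamma(1-\gamma)(f(x)-y)^2+\gamma(g(x)-y)^2. \tag{14}$$

With $g=0$, this shows that $N$ steps of size $\gamma\le1$ from zero give $\|f\|_K^2\le N$, as stated in Section 3.2.

Take $K=K_\star$ and $\gamma=n^{-1/2}$, and average the iterates $f_0=0,\dots,f_{n-1}$. Summing (14) and using convexity gives

$$(1-n^{-1/2})\,\mathbb E\,\mathcal R(\bar f_n)\le\mathcal R(g)+n^{-1/2}\|g\|_{K_\star}^2. \tag{15}$$

Now let $\|f\|_K\le B$ for some convolutional kernel $K$. We may assume $\mathcal R(f)\le1$, since zero is a competitor. Choose $G$ so that $RB^22^{-cG}=(\varepsilon/6)^2$, and put $g=\Pi_Gf$.

By Corollary 2, $f$ and $g$ are within $\varepsilon/6$ in $L^2$ of the data distribution. Hence $\mathcal R(g)\le\mathcal R(f)+\varepsilon/2$. Since $\|f\|_{L^2}\le B$, the same corollary gives $\|g\|_{K_\star}^2\le(2BR/\varepsilon)^C$. The result follows from (15). ∎

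### C.2 Bounded depth and spanning trees

Let $\mathrm{ST}_h(S)$ be the least weight of a rooted spanning tree of $S$ of height at most $h$, where the edge between $i$ and $i'$ has weight $\log|i-i'|$.

**Lemma 10.** *Let $L\ge2$ and $m\ge1$ be integers, and put $\Lambda=256(L+1)m^2$. Suppose the points of a nonempty set $S$ are more than $2\Lambda$ apart, and let $k=\Lambda\mathbf 1_S$. Then every convolutional kernel of depth at most $L$ satisfies*

$$\mu_k\le2^{1-m}+\Lambda^{3|S|}\,2^{-\mathrm{ST}_{L-1}(S)/2}.$$

*Proof.* By Lemma 5, it suffices to treat an admissible tree of height at most $L+1$.

*Point masses along a path.* Suppose a path ends at a leaf and has largest extent $W$. We claim that one coordinate of its displacement takes any given value modulo $p$ with probability at most $W^{-1/2}$.

Condition on the steps above an edge of extent $W$. Number the other edges $1,\dots,n$ from the leaf upward. For $i<n$, the total modulo $s_{i+1}$ depends only on steps $1,\dots,i$. Given the earlier steps, step $i$ must therefore lie in a prescribed class modulo $s_{i+1}$. With $b=s_{i+1}/s_i\le q_i$, this has probability at most

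$$\lceil q_i/b\rceil/q_i\le2/(b+1)\le b^{-1/2}.$$

The last step must take a prescribed value. The product of these bounds is $s_n^{-1/2}q_n^{-1}\le W^{-1/2}$, which proves the claim.

Call an edge *wide* if its extent is at least $(16m)^2$, and *narrow* otherwise.

*More than $2m(L+1)$ wide edges.* Some $2m$ of them lie at the same depth. Choose a leaf below each. Given the steps above that depth, these leaves have independent positions, with point masses at most $1/(16m)$.

If $|T|\le m$, then at least $m$ of these leaves land on one of at most $m$ previously seen positions. This has probability at most $2^{2m}16^{-m}$. By (8), $\mu_k\le3^{-m}+4^{-m}\le2^{1-m}$.

*At most $2m(L+1)$ wide edges.* Deleting them leaves at most $\Lambda$ components. Any two nodes of a component are always within distance $\Lambda$. In each component that contains a leaf attached by a narrow edge, fix one such leaf as its *representative*.

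A configuration contributes to $\mu_k$ only if $Z_i\ge\Lambda$ for every $i\in S$. Since $\Lambda$ exceeds the number of wide edges, some leaf at $i$ is attached by a narrow edge. There are thus representatives $y(i)$ with

$$|Y_{y(i)}-i|\le\Lambda\quad\text{for all }i\in S. \tag{16}$$

There are at most $\Lambda^{|S|}$ assignments $i\mapsto y(i)$. Fix one for which (16) has positive probability. By the separation of $S$, the $y(i)$ are distinct. They lie in distinct components, and so have distinct parents.

Consider the subtree joining the root to the $y(i)$. At each of its nodes, prefer a child that minimizes the largest extent on the way down to some $y(i)$. This splits the edges into $|S|$ paths, one ending at each $y(i)$. The path of one point $i_0$ starts at the root. Every other path starts with a non-preferred edge at some node $y'(i)$, and then follows preferred children. Let $W_i$ be its largest extent.

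Following preferred children from $y'(i)$ leads to a leaf $y(i^+)$, along edges of extent at most $W_i$. Since (16) has positive probability,

$$|i-i^+|\le LW_i+2\Lambda\le3\Lambda W_i.$$

The nodes $y'(i)$ are branching nodes of the subtree. Their depths lie in $\{1,\dots,L-1\}$, because the root has one child and the $y(i)$ have distinct parents. If $i^+\ne i_0$, then $y'(i^+)$ is a strict ancestor of $y'(i)$. The edges $(i,i^+)$ therefore form a spanning tree of $S$, rooted at $i_0$, of height at most $L-1$.

Reveal the paths in order of the depth of their starting nodes. By the bound on point masses, (16) has probability at most

$$\prod_{i\ne i_0}(2\Lambda+1)W_i^{-1/2}\le(3\Lambda)^{3|S|/2}\,2^{-\mathrm{ST}_{L-1}(S)/2}.$$

Summing over the assignments completes the proof. ∎

### C.3 Sets with heavy low spanning trees

Let $b\ge2$, $h\ge1$ and $u$ be integers with $2^u\ge2b$ and $ub^h\le J-2$. Let $S(b,h,u)$ consist of the $2b^h$ pixels on the first axis with coordinates

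$$\sum_{r=1}^{h+1}\epsilon_r2^{ub^{r-1}},\qquad\epsilon_1,\dots,\epsilon_h\in\{0,\dots,b-1\},\quad\epsilon_{h+1}\in\{0,1\}.$$

**Lemma 11.** *The points of $S=S(b,h,u)$ are at least $2^{u-1}$ apart, and $\Gamma(S)\le4(h+1)ub^h+2J+2$. Moreover:*

*(a) $\mathrm{ST}_h(S)\ge ub^{h+1}/2$.*

*(b) If $b=2$, then $\mathrm{ST}_\ell(S)\ge\frac1{12}u2^h\,\ell\,\big(2^{(h+1)/(2\ell)}-1\big)$ for every $\ell\ge1$.*

*Proof.* An *$r$-block* is a set of points that share all digits above $r$. By induction on $r\le h$, the digits $1,\dots,r$ contribute less than

$$b2^{ub^{r-1}}\le2^{2ub^{r-1}-1}\le2^{ub^r-1}.$$

All coordinates lie in $[0,p/2)$. Points in different $r$-blocks are therefore at least $2^{ub^r-1}$ apart, and an edge between them has weight at least $ub^r/2$.

For $1\le r\le h$, each $r$-block lies in one dyadic cube of side $2^{2ub^{r-1}}$. Thus $N_j\le2b^{h-r}$ for $j\ge2ub^{r-1}$. Summing over $j$ gives the bound on $\Gamma(S)$.

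(a) Fix a spanning tree of height at most $h$, and work inside the $h$-block that does not contain its root. Call an $r$-block *early* if it contains a point of depth at most $h-r$. Let $f_r$ be the fraction of $r$-blocks that are early. Then $f_0=1$ and $f_h=0$.

At least $(f_{r-1}-f_r)b^{h-r+1}$ early $(r-1)$-blocks lie in $r$-blocks that are not early. Each contains a point of depth exactly $h-r+1$, whose parent is outside its $r$-block. The edge to this parent has weight at least $ub^r/2$. Different values of $r$ give different edges, and summing over $r$ proves (a).

(b) Fix a spanning tree of height at most $\ell$. Let $r_t(i)$ be the least $r$ such that the $r$-block of $i$ contains a point of depth at most $t$. This is nonincreasing in $t$. We have $r_\ell(i)=0$ for all points, and $r_0(i)=h+1$ for $2^h$ of them.

Whenever $r_t(i)<r_{t-1}(i)=r$, choose a point $i'$ of depth $t$ in the $r_t(i)$-block of $i$, and charge it $2^{(r-r_t(i))/2}$. Then $r_{t-1}(i')=r$, so the edge from $i'$ to its parent has weight at least $u2^r/4$.

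The point $i'$ determines both $t$ and $r$. Its total charge is thus at most $\sum_{j<r}2^j2^{(r-j)/2}\le3\cdot2^r$. The weight of the tree is therefore at least

$$\frac u{12}\sum_{i\in S}\sum_{t=1}^\ell\Big(2^{(r_{t-1}(i)-r_t(i))/2}-1\Big).$$

Jensen's inequality for the inner sum proves (b). ∎

### C.4 Proof of Theorem 4

**Upper bounds.** Let $\rho$ be the least integer at least $2$ with $\rho^{L-1}\log\rho\ge J$. Build a pyramid with

$$j_1=\lfloor(\log\rho)/D\rfloor,\qquad\Delta_2=D\rho(j_1+1),\qquad\Delta_{\ell+1}=\rho\Delta_\ell,$$

truncating the last increment when $J$ is reached. We have $j_1<J$ because $\rho\le J$. Since $\Delta_2\ge\rho\log\rho$, at most $L$ layers are used.

Lemma 9 and Theorem 1 give $\rho(L,p)\le C\rho$. We always have $\rho\le2J^{1/(L-1)}$, and for $J\ge16$ we have $\rho\le\lceil2(J/\log J)^{1/(L-1)}\rceil$. This proves both upper bounds.

**Lower bounds.** In both cases we apply Lemma 10 with $m=J^2$, so that $\Lambda=256(L+1)J^4$ and $k=\Lambda\mathbf 1_S$. We then compare with $K'=K_\star$.

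For (6), fix $L$. Take $h=L-1$ and $u=\lceil\log\Lambda\rceil+3$, and let $b$ be the largest integer with $ub^h\le J-2$. For large $J$,

$$c(J/\log J)^{1/h}\le b\le J,\qquad ub^h\ge J/2.$$

The set $S=S(b,h,u)$ satisfies $|S|\log\Lambda\le2J$. Hence $\Gamma(k)\le CLJ$, and $\mu_k(K_\star)\ge2^{-CLJ}$. By Lemmas 10 and 11(a), every kernel of depth at most $L$ has

$$\mu_k\le2^{1-J^2}+2^{6J-bJ/8}\le2^{-bJ/16}$$

for large $J$. Thus $\rho(L,p)\ge cb/L$, which proves (6).

For (5), we may assume that $J$ exceeds a constant and that $L\le J$. Otherwise the claim follows from $\rho(L,p)\ge1$. Take

$$H=\lfloor\tfrac12\log J\rfloor,\qquad u=\lfloor J/(H2^H)\rfloor,\qquad S=S(2,H-1,u).$$

Then $u\ge\log\Lambda+3$ and $|S|\log\Lambda\le J$. Hence $\Gamma(k)\le CJ$, and $\mu_k(K_\star)\ge2^{-CJ}$. With $z=H/(2L)$, Lemma 11(b) gives

$$\mathrm{ST}_{L-1}(S)\ge\mathrm{ST}_L(S)\ge cJ\,\frac{2^z-1}z\ge cJ\,2^{z/2}\ge cJ^{1+1/(8L)}.$$

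By Lemma 10, every kernel of depth at most $L$ has $\log(1/\mu_k)\ge cJ^{1+1/(8L)}-CJ$. Therefore $\rho(L,p)\ge cJ^{1/(8L)}-C$. Together with $\rho(L,p)\ge1$, this proves (5). ∎
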